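# A Geometric Minimax Theory for Adaptive Data Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** When each query is chosen after seeing the earlier answers, the squared error of $k$ Gaussian queries can be inflated by a factor of order $\sqrt k$. For a small query class, uniform convergence caps this factor. Wang, Lei and Fienberg asked what happens in between. We show that the answer is governed by the convex geometry of the class. For linear queries from the $\ell_p$ ball in $\mathbb R^d$, $1<p<2$, and Gaussian data with unknown covariance, we determine the sample complexity over all estimators, up to a constant, for all $k$ and $d$. It grows like $k^{1/p-1/2}$, then like a fractional power of a logarithm, and meets the uniform convergence bound only after $\exp(\Theta(d^{2-2/p}))$ queries. The minimax risk obeys the same law in the high-dimensional regime. For data in any infinite-dimensional UMD Banach space, the exponent of $k$ is $1/2-1/q$, where $q$ is the cotype index. For the Euclidean ball, our bounds confirm, for unrestricted estimators, the behavior conjectured by Wang, Lei and Fienberg.

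## 1 Introduction

Classical error bounds apply to statistics that were chosen before the data were seen. Analysts rarely work this way. Each result suggests the next question, which is then correlated with the sampling noise. Adaptive data analysis asks how accurately $k$ such questions can be answered from one sample (Dwork et al., 2015; Hardt and Ullman, 2014).

Two general bounds are available for Gaussian queries. Adding noise to each answer limits the inflation of the squared error to order $\sqrt k$, whatever the class (Russo and Zou, 2016). Uniform convergence limits it to the complexity of the class, whatever $k$. Wang, Lei and Fienberg (2016), hereafter WLF, introduced a minimax framework and proved that $\sqrt k$ is optimal among noise-adding procedures when the class is rich. They asked how the minimax risk behaves between the two extremes, and they asked for lower bounds against more general estimators.

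We address both questions for linear queries on Gaussian data. Specifically,

- we show that uniform smoothness of power type $p$ lowers the factor $\sqrt k$ to $k^{1/p-1/2}$;
- we prove a lower bound against every estimator, under a geometric richness condition;
- we show that these bounds match for $\ell_p$ balls, with no logarithmic gap, along the whole passage from adaptive analysis to uniform convergence;
- we identify the exponent of $k$ for every infinite-dimensional UMD Banach space.

For example, when $p=4/3$ the sample complexity is of order $k^{1/4}$ until $k=d^{2/3}$. It is then of order $d^{1/6}\log^{2/3}(ek/d^{2/3})$, until it reaches the uniform convergence value $\sqrt d$.

**Related work.** For bounded statistical queries and accuracy $\alpha$, Bassily et al. (2016) use $\tilde O(\sqrt k/\alpha^2)$ samples. Gribelyuk et al. (2026) reduced this to $\tilde O(\sqrt k/\alpha+1/\alpha^2)$, nearly matching the lower bound of Steinke and Ullman (2015). On a finite domain, private multiplicative weights makes the dependence on $k$ logarithmic (Hardt and Rothblum, 2010), and Lyu and Talwar (2025) prove corresponding lower bounds. These results concern all bounded functions on a domain. Nikolov and Tang (2026) privately answer adaptive Euclidean queries with polylogarithmic error, measured against the data set. We know of no earlier work that derives the minimax exponent from the geometry of the query class.

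The architecture of our upper bound is due to Gribelyuk et al. (2026). They use a hierarchy of sample blocks, each repaired by an online learner and monitored by the next block. They also cap the number of repairs and compare with a target chosen in hindsight. Their learners reweight observations, while ours learn a bias vector in the dual norm, using the standard smooth-norm perceptron (Grove et al., 2001; Srebro et al., 2011). We analyze the posterior given the transcript, as in Jung et al. (2020), but through log-concavity and Fisher information. Dagan and Kur (2022) earlier used bounded noise to remove logarithms.

Our lower bound belongs to the family of score and fingerprinting arguments (Cai et al., 2023; Lyu and Talwar, 2025). It also resembles adaptive attacks on linear sketches (Hardt and Woodruff, 2013; Cohen and Stemmer, 2026). The new difficulty is to run such an attack inside a prescribed norm ball of optimal dimension, against an estimator that sees every query and every coordinate of the data.

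## 2 A Minimax Framework

### 2.1 Notation, terminology, and assumptions

The query class $\mathcal T$ is the unit ball of a norm $\|\cdot\|$ on $\mathbb R^d$. The dual norm is $\|\cdot\|_*$ and the Euclidean norm is $|\cdot|$. We adopt the two assumptions of WLF, in the form they take in the linear example of that paper.

**(A)** The data $X_1,\dots,X_n$ are independent draws from $\mathcal N(\mu,\Sigma)$.

**(B)** $t^\top\Sigma t\le\sigma^2$ for every $t\in\mathcal T$.

We call such a pair $(\mu,\Sigma)$ *admissible*. The *player* knows $\mathcal T,\sigma,k$ and the data. The *adversary* knows $(\mu,\Sigma)$ but not the data. At step $i$ the adversary chooses $t_i\in\mathcal T$, and the player returns an estimate $A_i$ of $\langle t_i,\mu\rangle$. Both may use the history and private coins in any measurable way. In particular, the player is not restricted to adding noise.

Throughout, $1/p+1/q=1$ and
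$$\gamma=\frac1p-\frac12=\frac12-\frac1q .$$
The letters $c,C$ denote positive constants that may change from line to line. Subscripts show what they depend on.

### 2.2 Problem Setup

We study the risk criterion of WLF and its simultaneous version:
$$F_k=\inf_{\text{player}}\ \sup\ \max_{i\le k}\mathbb E(A_i-\langle t_i,\mu\rangle)^2,\qquad \bar F_k=\inf_{\text{player}}\ \sup\ \mathbb E\max_{i\le k}(A_i-\langle t_i,\mu\rangle)^2 .$$
The suprema run over admissible pairs and adversaries. A one-dimensional submodel gives $\sigma^2/n\le F_k\le\bar F_k$. We prove upper bounds for $\bar F_k$ and lower bounds for $F_k$.

The *sample complexity* $n_k(\mathcal T)$ is the least $n$ for which $F_k\le\sigma^2$. The *uniform convergence constant* is
$$D(\mathcal T)=\sup_{\text{admissible}}\ \mathbb E\|X_1-\mu\|_*^2/\sigma^2 .$$

Both risks are proportional to $\sigma^2$. If $\mathcal T\subset\mathcal T'\subset\kappa\mathcal T$, rescaling shows that the risks of the two classes differ by a factor of at most $\kappa^2$.

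## 3 Results

We start with a bound that ignores geometry, because its proof introduces our main tool. We then improve it for smooth classes, prove a lower bound, and combine the two. Complete proofs are in Appendix A.

### 3.1 A Baseline for Every Class

**Proposition 1.** *For every $\mathcal T$, $k$ and $n$,*
$$\bar F_k\le C\min\{\sqrt k,\ D(\mathcal T)\}\,\frac{\sigma^2}n .$$

*Proof sketch.* Add bounded log-concave noise of size $\tau$ to each empirical answer. Given the transcript, the error of the sample mean splits into a posterior mean $h$ and a subgaussian remainder. The remainder is harmless on the $k$ queries. Integration by parts bounds $\|h\|_*$ by about $\sigma^2\sqrt k/(n\tau)$. ∎

All the overfitting is therefore carried by a single vector $h$. The next procedure learns that vector.

### 3.2 Smooth Classes: Upper Bound

**(S)** For some $p\in(1,2)$, some $K\ge1$ and all $v,t$,
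$$\|v+t\|^p+\|v-t\|^p\le2\|v\|^p+K^p\|t\|^p .$$

The $\ell_p$ norm satisfies (S) with $K=2$. So does the Euclidean norm, for every $p\in(1,2)$ (Appendix B).

Let $J(v)$ be a subgradient of $\|\cdot\|^p/p$ at $v$. For $a\ge1$, let $P_a(x)=\sin^2(\pi x^a/2)$ on $[0,1]$, extended by $0$ on the left and by $1$ on the right.

**One run of the procedure.** Take $L$ disjoint groups of observations, with sizes $n_\ell$ and means $\bar X_\ell$. Fix scales $\tau_\ell=5^{-\ell}\tau_0$, budgets $N_\ell$ and exponents $a_\ell$. Level $\ell$ stores a vector $v_\ell$, initially zero, and uses the current estimate
$$\hat\mu_\ell=\bar X_\ell-\hat h_\ell,\qquad \hat h_\ell=\tau_\ell K^{-p}J(v_\ell).$$
The top level always has $\hat\mu_L=\bar X_L$. On receiving a query $t$, do the following for $\ell=L-1,\dots,1$ in turn.

1. Put $\Delta=\langle t,\hat\mu_\ell-\hat\mu_{\ell+1}\rangle$. For each sign $s=\pm1$, perform a test that raises an *alarm* with probability $P_{a_\ell}(s\Delta/\tau_\ell-3)$. At most one of the two probabilities is positive.
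2. If there is no alarm, this level is finished.
3. If there is an alarm with sign $s$, add $st$ to $v_\ell$. Abort the run if level $\ell$ has now had more than $N_\ell$ alarms in total. Otherwise return to step 1.

Then release $\langle t,\hat\mu_1\rangle+\tau_0Z$, where $Z$ is fresh noise with density $\cos^2(\pi z/2)$ on $[-1,1]$. An aborted run passes its current query to a new run on fresh observations.

**Theorem 2 (Upper bound).** *Assume (S). Let $N,m\ge1$ be real numbers with $k\le Ne^m$. Suppose that either $k\le N$ or $KD(\mathcal T)\le mN^{1-\gamma}$. If $n\ge C_p\log^2(2N)$, then*
$$\bar F_k\le C_p\,K\,m\,N^{\gamma}\,\frac{\sigma^2}n .$$
*In particular, $\bar F_k\le C_pKk^{1/p-1/2}\sigma^2/n$ in every dimension once $n\ge C_p\log^2(2k)$.*

*Proof sketch.* After $N$ releases or alarms at scale $\tau$, a group has a bias of norm about $\sigma^2m\sqrt N/(n\tau)$. By (S), the learner repairs such a bias with about $(K\sigma^2m\sqrt N/(n\tau^2))^q$ alarms. These alarms in turn bias the next group. Their number is smaller than $N$ precisely when $n\tau^2/\sigma^2$ exceeds $KmN^\gamma$. Since $q>2$, the counts then decrease doubly exponentially with the level, which absorbs all logarithmic losses. ∎

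### 3.3 Minimax Lower Bound

Write $x\in(\mathbb R^B)^N$ as blocks $x_1,\dots,x_N$. Our richness condition is the following.

**(R)** There is a linear map $U:(\mathbb R^B)^N\to\mathbb R^d$ such that $\max_i|x_i|\le\|Ux\|_*\le2|x|$ for all $x$.

Let $w=\mathbb E\|Ug\|_*$, where $g$ is standard Gaussian.

**Theorem 3 (Minimax lower bound).** *Assume (R). Let $m$ be an integer with $3\le m\le B$ and $125^mN\le k$. Then, for every $n$,*
$$F_k\ge c\,\min\Big\{B,\ \frac{Nm^2}{\max\{n,w^2\}}\Big\}\,\frac{\sigma^2}n .$$

*Proof sketch.* Generate the noise as $UGz_j$, where $G$ is a random matrix known to the adversary and the $z_j$ are latent Gaussian vectors. There is a vector $z^*$ with $\langle z^*,z_j\rangle=1$ for all $j$. Noise along $z^*$ is common to all observations, so the player cannot distinguish it from the mean.

The adversary builds a guess $u$ for the direction of $z^*$, using one block per round. She queries a random $m$-dimensional subspace that contains the image of her current guess. She then adds the resulting error, pulled back to the latent space, to $u$. Each increment is made orthogonal to $u$, so $|u|$ grows like $\sqrt N$. An integration by parts on a sphere shows that an accurate player makes $\langle u,z^*\rangle$ grow like $Nm$. The Cauchy–Schwarz inequality finishes the proof. ∎

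### 3.4 Sharp Rates

For $D\ge1$ and $\gamma\in(0,1/2]$, put $k_*=D^{1/(1-\gamma)}$, $\theta=\gamma/(1-\gamma)$ and
$$\Psi=\begin{cases}k^{\gamma},&k\le k_*,\\[2pt] D^{\theta}\log^{1-\theta}(ek/k_*),&k_*<k\le k_*e^{D-1},\\[2pt] D,&k>k_*e^{D-1}.\end{cases}$$

**Theorem 4 ($\ell_p$ balls).** *Let $\mathcal T$ be the unit $\ell_p$ ball of $\mathbb R^d$, with $1\le p<2$. Take $D=d^{2/q}$ if $p>1$, and $D=\log(ed)$ if $p=1$. Then, for all $k$ and $d$,*
$$c_p\Psi\le n_k(\mathcal T)\le C_p\Psi .$$
*Moreover,*
$$c_p\Psi\,\frac{\sigma^2}n\le F_k\le\bar F_k\le C_p\Psi\,\frac{\sigma^2}n,$$
*where the lower bound holds for $n\le\min\{k^{1-\gamma},D\}$ and the upper bound holds for $n\ge C_p\log^2(2\Psi)$.*

**Remark (Sharpness).** Every exponent in $(0,1/2]$ is the exact minimax exponent of some class. In the stated range of $n$, controlling all $k$ errors simultaneously costs only a constant factor more than controlling each one.

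The exponent has an intrinsic description. For a real Banach space $Y$, let $n_k(Y)$ be the supremum of $n_k(\mathcal T)$ over finite-dimensional subspaces $Y_0\subset Y$, with data in $Y_0$ and $\mathcal T$ the unit ball of $Y_0^*$. The *cotype index* $q_Y\in[2,\infty]$ is the infimum of the $q\ge2$ for which some constant $C$ satisfies
$$\Big(\sum_i\|y_i\|_Y^q\Big)^{1/q}\le C\,\mathbb E\Big\|\sum_i\pm y_i\Big\|_Y$$
for all finite sequences. Here the signs are independent and uniform.

**Theorem 5 (The exponent is determined by cotype).** *For every infinite-dimensional Banach space $Y$, we have $n_k(Y)\ge c_Yk^{1/2-1/q_Y}$. If $Y$ is UMD, or if $q_Y=\infty$, then*
$$n_k(Y)=k^{1/2-1/q_Y+o(1)}\qquad(k\to\infty).$$

UMD spaces are those in which martingale differences are unconditional. They include $L_q$ and the Schatten classes $S_q$ for $1<q<\infty$, whose cotype index is $\max\{2,q\}$.

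## 4 Discussion

**Dimension and uniform convergence.** For the Euclidean ball with independent features, WLF conjectured that the risk grows more slowly than $\sqrt k$ once $k>d$, and reaches $d\sigma^2/n$ when $k$ is of order $2^d$. For unrestricted players, both statements hold.

**Corollary 6.** *Let $\mathcal T$ be the Euclidean ball, and put $H=\min\{d,\log(ek)\}$. For $\epsilon\in(0,1)$ and $n\ge C_\epsilon\log^2(2d)$,*
$$cH\,\frac{\sigma^2}n\le F_k\le\bar F_k\le C_\epsilon H\Big(\frac dH\Big)^{\epsilon}\frac{\sigma^2}n .$$
*The same bounds hold if $\Sigma=\sigma^2I$ is known. Thus the risk is of order $d\sigma^2/n$ if and only if $\log(ek)=\Omega(d)$.*

**Richness.** For $d\ge k$ and $\Sigma=\sigma^2I$, the Euclidean ball satisfies the richness condition of WLF. Yet Theorem 2 gives it an inflation factor of $O(k^\epsilon)$ for every $\epsilon>0$. Their condition therefore measures what defeats noise adding. Condition (R), with small $w$, gives a criterion that defeats every player. Our general theorems also apply to classes that arise in variable selection.

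**Example 7 (Sparse contrasts).** Let $\mathcal T$ be the convex hull of the $s$-sparse Euclidean unit vectors, and put $\Gamma=\min\{\sqrt k,\ s,\ \sqrt{d/s}\}$. For every $\epsilon>0$,
$$\frac{c\,\Gamma}{\log(e\Gamma)}\le n_k(\mathcal T)\le C_\epsilon k^\epsilon\,\Gamma\log(ed).$$
The rate $\Gamma$ is not monotone in $s$, and for $k\ge d^{2/3}$ it peaks at $s=d^{1/3}$. A larger class gives the adversary more queries, but it also makes (B) a stronger restriction on $\Sigma$.

## 5 Conclusion

The cost of adaptivity for Gaussian linear queries depends on the geometry of the class, and $\sqrt k$ is the endpoint of a continuum of minimax rates. For $\ell_p$ balls with $1\le p<2$, we obtained the whole transition to uniform convergence up to constants.

Three questions remain open here. We do not have matching risk bounds when $n>\min\{k^{1-\gamma},D\}$. At $p=2$ our bounds differ by the factor $(d/H)^\epsilon$. Finally, we do not know the exponent for general spaces of finite cotype that are not UMD.

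## Appendix A. Technical proofs

In A.1 and A.2 we take $\sigma=1$.

### A.1 Proof of Proposition 1

Consider one run, with arbitrary parameters. Its *record* $\mathcal R$ consists of the adversary's coins, all test outcomes and all released answers. The record determines every query received by the run, including a query on which it aborts. Put
$$g_\ell=\bar X_\ell-\mu,\qquad h_\ell=\mathbb E[g_\ell\mid\mathcal R],\qquad \rho_\ell=\max_i|\langle t_i,g_\ell-h_\ell\rangle| .$$
Set $I_0=\pi^2k/\tau_0^2$ and $I_L=0$. For $1\le\ell<L$, set
$$I_\ell=\frac{\pi^2a_\ell^2}{\tau_\ell^2}\ \mathbb E\sum P^{1-1/a_\ell},$$
where the sum runs over the tests at level $\ell$ and $P$ is the alarm probability of the test.

**Lemma 8.** *For $1\le\ell\le L$,*
$$\mathbb E\|h_\ell\|_*^2\le\min\Big\{\frac{I_{\ell-1}+I_\ell}{n_\ell^2},\ \frac{D(\mathcal T)}{n_\ell}\Big\},\qquad \mathbb E\rho_\ell^2\le\frac{C\log(2k)}{n_\ell}.$$

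*Proof.* Write $g_\ell=\Sigma^{1/2}\zeta_\ell/\sqrt{n_\ell}$, where $\zeta=(\zeta_1,\dots,\zeta_L)$ is standard Gaussian. Fix the adversary's coins. At every moment, the current query and the vectors $v_\ell$ are functions of the preceding record. Hence the likelihood $\beta(\zeta)$ of a record is a finite product. Each factor is $P_a$, $1-P_a$ or the noise density, evaluated at an affine function of $\zeta$. By Appendix B, $\beta$ is log-concave, bounded and $C^1$, with bounded gradient.

The posterior density of $\zeta$ is proportional to $\beta(\zeta)e^{-|\zeta|^2/2}$. Any density of this form with log-concave $\beta$ has covariance at most $I$ (Brascamp and Lieb, 1976). Its exponential tilts have the same form, so its log moment generating function has Hessian at most $I$. By (B), each $\langle t_i,g_\ell-h_\ell\rangle$ is therefore subgaussian given $\mathcal R$, with variance proxy $1/n_\ell$. The maximal inequality for $k$ subgaussian variables gives the bound on $\rho_\ell$.

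Since $\nabla\beta=0$ wherever $\beta=0$, Gaussian integration by parts gives
$$\mathbb E[\zeta_\ell\mid\mathcal R]=\mathbb E[\nabla_{\zeta_\ell}\log\beta\mid\mathcal R].$$
The gradient on the right is a sum of terms $\pm\psi\,\Sigma^{1/2}t/\sqrt{n_\ell}$. There is one term for each test at level $\ell$ or $\ell-1$, where the answers count as level $0$. The scalar $\psi$ is the score of the outcome with respect to $\Delta$, or with respect to $\langle t,\hat\mu_1\rangle$ for an answer.

Given $\zeta$ and the past, $\psi$ has mean zero. By Appendix B, its variance is $\pi^2/\tau_0^2$ for an answer and at most $\pi^2a_j^2\tau_j^{-2}P^{1-1/a_j}$ for a test at level $j$. The number of terms is bounded. Orthogonality of martingale increments and Jensen's inequality now give
$$\mathbb E\big|\mathbb E[\zeta_\ell\mid\mathcal R]\big|^2\le(I_{\ell-1}+I_\ell)/n_\ell .$$
By (B), $\|\Sigma^{1/2}x\|_*\le|x|$, which yields the first bound on $h_\ell$. The second follows from $\mathbb E\|h_\ell\|_*^2\le\mathbb E\|g_\ell\|_*^2$. ∎

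To prove the proposition, take $L=1$, $n_1=n$ and $\tau_0^2=\sqrt k/n$. There are no tests, and (S) is not used. Every error is at most $\tau_0+\|h_1\|_*+\rho_1$, so Lemma 8 gives $\bar F_k\le C\sqrt k/n$. Answering with the sample mean gives $\bar F_k\le D(\mathcal T)/n$. ∎

### A.2 Proof of Theorem 2

Constants in this subsection may depend on $p$. We first record the standard mistake bound.

**Lemma 9.** *Assume (S). Let $u_1,\dots,u_r\in\mathcal T$, $v^{(j)}=u_1+\dots+u_j$ and $\eta=\tau K^{-p}$. If $\langle u_j,h-\eta J(v^{(j-1)})\rangle\ge\tau$ for every $j$, then $r\le(K\|h\|_*/\tau)^q$.*

*Proof.* Let $\Phi=\|\cdot\|^p/p$. Convexity gives $\Phi(v-u)\ge\Phi(v)-\langle u,J(v)\rangle$. Together with (S), this yields
$$\Phi(v+u)\le\Phi(v)+\langle u,J(v)\rangle+K^p/p\qquad(u\in\mathcal T).$$
Summing, we get $\eta\Phi(v^{(r)})\le\langle v^{(r)},h\rangle-r\tau+r\tau/p$. By Young's inequality,
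$$\frac{r\tau}q\le\langle v^{(r)},h\rangle-\eta\Phi(v^{(r)})\le\frac{\|h\|_*^q}{q\,\eta^{q-1}}=\frac{K^q\|h\|_*^q}{q\,\tau^{q-1}}.\qquad∎$$

**Parameters of a run.** Let $\nu>0$ and $b=(q+2)/4\in(1,q/2)$. For a large constant $\Lambda$, put
$$N_\ell=Ne^{-b^\ell},\qquad a_\ell=m+b^\ell,\qquad n_\ell=\lceil2^{-\ell}\nu\rceil,\qquad \tau_0^2=\frac{\Lambda KmN^\gamma}{\nu}.$$
Let $L$ be the least $\ell\ge1$ with $N_\ell<1$. Then $L\le C\log\log(16N)$. Define
$$\Xi=\sum_{\ell=1}^L\Big(\frac{K^2\|h_\ell\|_*^2}{\tau_\ell^2N_\ell^{2/q}}+\frac{\rho_\ell^2}{\tau_\ell^2}\Big).$$

**Step 1: $\mathbb E\,\Xi\le1/4$.** A level $1\le\ell<L$ has at most $N_\ell+1\le2N_\ell$ alarms, so $\mathbb E\sum P\le2N_\ell$. It performs at most $2(k+N_\ell+1)\le6Ne^m=6N_\ell e^{a_\ell}$ tests. By Hölder's inequality,
$$\mathbb E\sum P^{1-1/a_\ell}\le(2N_\ell)^{1-1/a_\ell}(6N_\ell e^{a_\ell})^{1/a_\ell}\le6eN_\ell .$$
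Hence $I_\ell\le Cm^2b^{2\ell}N_\ell/\tau_\ell^2$. This also holds for $\ell=0$ when $k\le N$.

Note that $2\gamma+2/q=1$. For $\ell\ge2$, and also for $\ell=1$ when $k\le N$, Lemma 8 gives
$$\frac{K^2\,\mathbb E\|h_\ell\|_*^2}{\tau_\ell^2N_\ell^{2/q}}\le\frac{CK^2m^2(4b^2)^\ell N_{\ell-1}}{\nu^2\tau_\ell^4N_\ell^{2/q}}=\frac C{\Lambda^2}(2500b^2)^\ell\exp\big(-(1-2b/q)b^{\ell-1}\big).$$
Since $1<b<q/2$, these terms sum to at most $C/\Lambda^2$. When $k>N$, the second bound on $h_1$ in Lemma 8 shows that the term $\ell=1$ is at most
$$\frac{CKD(\mathcal T)}{\Lambda mN^{1-\gamma}}\le\frac C\Lambda .$$
Finally, $\log(2k)\le m\log(2eN)$, so
$$\sum_{\ell\le L}\frac{\mathbb E\rho_\ell^2}{\tau_\ell^2}\le\frac{C\,50^L\log(2eN)}{\Lambda N^\gamma}\le\frac C\Lambda .$$
The last step holds because $50^L$ is bounded by a power of $\log(16N)$ and $\gamma>0$. Choosing $\Lambda$ large proves the claim.

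**Step 2: the run does not abort if $\Xi\le1$.** On this event, $\rho_\ell\le\tau_\ell$ and $K\|h_\ell\|_*\le\tau_\ell N_\ell^{1/q}$ for every $\ell$. Since $N_L<1$, every query satisfies $|\langle t,g_L\rangle|\le2\tau_L$.

Level $j$ can finish only when $|\Delta|<4\tau_j$. While level $\ell$ is being tested, all higher levels have finished with the current query. Therefore
$$|\langle t,\hat\mu_{\ell+1}-\mu\rangle|\le\sum_{j=\ell+1}^L4\tau_j\le\tau_\ell .$$
An alarm with sign $s$ requires $s\Delta>3\tau_\ell$. It thus implies $s\langle t,g_\ell-\hat h_\ell\rangle\ge2\tau_\ell$, and hence $s\langle t,h_\ell-\hat h_\ell\rangle\ge\tau_\ell$.

Lemma 9 is deterministic, so it applies even though $h_\ell$ depends on the whole record. It shows that level $\ell$ has at most $N_\ell$ alarms. By Markov's inequality, the run aborts with probability at most $1/4$.

**Step 3: accuracy.** Whether or not the run later aborts, each released answer has error at most
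$$\tau_0+\sum_{\ell=1}^{L-1}4\tau_\ell+\|h_L\|_*+\rho_L\le2\tau_0+2\tau_L\sqrt\Xi .$$
The expected largest squared error in the run is therefore at most $C\tau_0^2$.

**Step 4: restarts.** Let $R=\lceil\log_4N\rceil$. Prepare runs $j=0,\dots,R-1$ on disjoint observations, with $\nu=2^{-j-3}n$. They use at most $n/4+RL\le n/2$ observations. If all of them abort, apply Proposition 1 to the remaining observations.

Each run uses data independent of everything before it, so Steps 1–3 apply conditionally. Run $j$ is thus reached with probability at most $4^{-j}$. The hypotheses imply $\min\{\sqrt k,D(\mathcal T)\}\le mN$. Consequently,
$$\bar F_k\le C\sum_{j\ge0}4^{-j}2^j\,\frac{KmN^\gamma}n+C\,4^{-R}\,\frac{mN}n\le\frac{CKmN^\gamma}n.\qquad∎$$

### A.3 Proof of Theorem 3

Fix $\alpha>0$ and a player with $\mathbb E(A_i-\langle t_i,\mu\rangle)^2\le\alpha^2$ for all steps $i$, all admissible pairs and all adversaries. We first turn this guarantee on single answers into an estimate of a vector.

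**Lemma 10.** *Fix an admissible pair and an integer $m\ge3$. Suppose that at a deterministic time, with at least $125^m$ queries left, the adversary chooses an $m$-dimensional Euclidean space $V$. Suppose she has queries $t(\omega)\in\mathcal T$, indexed by the unit vectors of $V$, with $\langle t(\omega),\mu\rangle=\langle\omega,y\rangle$ for some $y\in V$.*

*Let $\omega_1,\dots,\omega_M$, with $M=5^m$, be a $1/2$-net of the unit sphere that depends only on $V$. She asks $t(\omega_j)$ for $M^3$ independent uniform indices $j$. Then there is an estimate $\hat y\in V$, computed only from $V$, the indices and the answers, such that*
$$\mathbb P(|\hat y-y|\le128\alpha)\ge3/4 .$$

*Proof.* We use the importance-weighted exponential potential familiar from bandit problems (Auer et al., 2002). Let $j_l$ and $\varepsilon_l$ be the $l$th index and error. Define
$$S_l=M\sum_{i\le l}\varepsilon_ie_{j_i}\in\mathbb R^M,\qquad \Phi(S)=\frac1\eta\log\sum_j2\cosh(\eta S(j)),\qquad \eta=\frac1{M^2\alpha}.$$
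Then $\|S\|_\infty\le\Phi(S)$, $\|\nabla\Phi\|_1\le1$ and $\partial_j^2\Phi\le\eta$. By Taylor's theorem,
$$\mathbb E\Phi(S_l)-\mathbb E\Phi(S_{l-1})\le\mathbb E\sum_j|\partial_j\Phi(S_{l-1})|\ \mathbb E\big[|\varepsilon_l|\ \big|\ \text{past},\,j_l=j\big]+\frac{\eta M^2\alpha^2}2 .$$

Consider a second adversary who behaves identically before this step, and then picks each $j$ with probability at least $|\partial_j\Phi(S_{l-1})|$. She can compute $S_{l-1}$ because she knows $\mu$. Her expected absolute error at this step dominates the first term on the right, so that term is at most $\alpha$. Summing over $l$,
$$\mathbb E\|S_{M^3}\|_\infty\le M^2\alpha\log(2M)+\tfrac32M^3\alpha\le2M^3\alpha .$$

With probability at least $7/8$, this norm is at most $16M^3\alpha$. By Chebyshev's inequality, every index is drawn at least $M^2/2$ times with probability at least $1-4/M\ge7/8$. On both events, the average answer $\bar A_j$ at each index $j$ is within $32\alpha$ of $\langle\omega_j,y\rangle$.

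Let $\hat y\in V$ minimize $\max_j|\bar A_j-\langle\omega_j,\hat y\rangle|$, with $\bar A_j=0$ for an index never drawn. On the same events, $\max_j|\langle\omega_j,\hat y-y\rangle|\le64\alpha$. The net property gives $|\hat y-y|\le128\alpha$. ∎

Next, put $\phi(x)=x/\sqrt{\alpha^2+|x|^2}$, so that $|\phi|\le1$.

**Lemma 11.** *Let $3\le m\le B$ and $\xi\sim\mathcal N(\bar\xi,I_B/\kappa)$. Let $a=a_0+\lambda\xi$, where $a_0\in\mathbb R^B$ and $\lambda\in\mathbb R$ are fixed. Given $\xi$, let $V$ be uniform among the $m$-dimensional subspaces containing $a$, and let $Q$ be the orthogonal projection onto $V\cap a^\perp$. Let $\varepsilon=\psi(V)+\Pi_V\xi$, where $\Pi_V$ is the orthogonal projection onto $V$ and $\psi(V)\in V$ is any measurable function. Then*
$$\mathbb E\langle Q\phi(\varepsilon),\kappa(\xi-\bar\xi)\rangle\ge(m-2)\,\mathbb E(\alpha^2+|\varepsilon|^2)^{-1/2}-m\sqrt{\frac\kappa{B-2}} .$$

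*Proof.* We have $\nabla\phi(x)=(\alpha^2+|x|^2)^{-1/2}(I-\phi(x)\phi(x)^\top)$, and $Q$ has rank at least $m-1$. Therefore
$$\operatorname{tr}(Q\nabla\phi(\varepsilon))\ge(m-2)(\alpha^2+|\varepsilon|^2)^{-1/2}.\tag{1}$$
If $\lambda=0$, then $(V,Q)$ is independent of $\xi$. Gaussian integration by parts shows that the left side of the lemma equals $\mathbb E\operatorname{tr}(Q\nabla\phi(\varepsilon))$, and (1) finishes the proof.

Now let $\lambda\ne0$, and let $f$ be the density of $a$. If $a$ were uniform on a centered sphere, rotation invariance would make it uniform on the corresponding sphere of $V$, given $V$. Thus, given $V$ and $|a|$, the vector $a$ has density proportional to $f$ on the sphere of radius $|a|$ in $V$.

For a smooth vector field $W$ on $V$, the surface divergence of its tangential part $QW$ on this sphere is
$$\operatorname{tr}(Q\nabla W)-(m-1)\frac{\langle W,a\rangle}{|a|^2}.$$
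The surface divergence of $fQW$ integrates to zero. Apply this to $W(a)=\phi\big(\psi(V)+\Pi_V(a-a_0)/\lambda\big)$, and use $\nabla\log f(a)=-\kappa(\xi-\bar\xi)/\lambda$. After multiplying by $\lambda$ and averaging over $(V,|a|)$, we obtain
$$\mathbb E\langle Q\phi(\varepsilon),\kappa(\xi-\bar\xi)\rangle=\mathbb E\operatorname{tr}(Q\nabla\phi(\varepsilon))-(m-1)\,\mathbb E\frac{\lambda\langle\phi(\varepsilon),a\rangle}{|a|^2}.$$

The vector $a/\lambda$ is Gaussian with covariance $I_B/\kappa$. Shifting a centered Gaussian cannot increase the mass of a centered ball (Anderson, 1955). Hence $\mathbb E\,\lambda^2/|a|^2\le\kappa/(B-2)$. The Cauchy–Schwarz inequality and (1) complete the proof. ∎

**The distribution.** Let $r=\lceil\max\{4n,w^2,B\}\rceil$. Condition (R) gives $w^2\ge B/2$, so $r\le C\max\{n,w^2\}$. By scaling, we may take $\sigma=12\sqrt r$.

Let $G$ be a standard Gaussian $NB\times r$ matrix, with blocks $G_i\in\mathbb R^{B\times r}$. Let $\vartheta\sim\mathcal N(0,s^2I_{NB})$ and $z_1,\dots,z_n\sim\mathcal N(0,I_r)$, all independent. Put
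$$X_j=U(\vartheta+Gz_j).$$
Given $(G,\vartheta)$, assumption (A) holds with $\mu=U\vartheta$ and $\Sigma=UGG^\top U^\top$.

For a bounded set $\mathcal K$, Chevet's inequality (Gordon, 1985) states that
$$\mathbb E\sup_{x\in\mathcal K}|G^\top x|\le\mathbb E\sup_{x\in\mathcal K}\langle x,g\rangle+\sqrt r\,\sup_{x\in\mathcal K}|x| .$$
For $\mathcal K=U^\top\mathcal T$, the right side is at most $w+2\sqrt r\le3\sqrt r$. By Markov's inequality, (B) holds with probability at least $3/4$.

Let $Z$ be the matrix with columns $z_j$, and put $z^*=Z(Z^\top Z)^{-1}\mathbf 1$. Then $\langle z^*,z_j\rangle=1$ for all $j$. The formula for the mean of an inverse Wishart matrix gives
$$\mathbb E|z^*|^2=\frac n{r-n-1}\le\frac{2n}r .$$

**The adversary.** Let $\omega\in\mathbb R^B$ be a unit vector. By (R) and the Hahn–Banach theorem, there is a query $t^{(i)}(\omega)\in\mathcal T$ with $\langle t^{(i)}(\omega),Ux\rangle=\langle\omega,x_i\rangle$ for all $x$. Take the one of least Euclidean norm. This choice does not depend on $(G,\vartheta)$.

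The adversary starts with $u_0=0\in\mathbb R^r$. In round $i=1,\dots,N$ she does the following.

1. She puts $a=G_iu_{i-1}$ and draws a uniform $m$-dimensional subspace $V\subset\mathbb R^B$ containing $a$. Let $Q$ be the orthogonal projection onto $V\cap a^\perp$.
2. She uses Lemma 10, with the queries $t^{(i)}$, to obtain an estimate $\hat y$ of $\Pi_V\vartheta_i$.
3. She puts $\varepsilon=\hat y-\Pi_V\vartheta_i$ and $u_i=u_{i-1}+G_i^\top Q\phi(\varepsilon)$.

For each fixed $(G,\vartheta)$ this is a valid adversary. In every round, therefore, $\mathbb P(|\varepsilon|\le128\alpha)\ge9/16$. It follows that
$$\mathbb E(\alpha^2+|\varepsilon|^2)^{-1/2}\ge\frac1{258\alpha}.\tag{2}$$

**The guess grows slowly.** Since $Qa=0$, the increment $u_i-u_{i-1}$ is orthogonal to $u_{i-1}$. As $B\le r$, we get $\mathbb E|u_N|^2\le N\,\mathbb E\|G_1\|_{\rm op}^2\le CNr$. By the Cauchy–Schwarz inequality,
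$$\mathbb E\langle u_N,z^*\rangle\le C\sqrt{Nn}.\tag{3}$$

**Its correlation with $z^*$ grows linearly.** Fix a round $i$, and put
$$\xi=\frac{G_iz^*}{|z^*|^2},\qquad G_i^\perp=G_i-\xi z^{*\top},\qquad x=\vartheta_i+\xi .$$
Let $\mathcal F$ be generated by the following variables:

- $Z$, $G_i^\perp$, $x$, and $(G_l,\vartheta_l)$ for all $l\ne i$;
- all of the player's coins;
- the adversary's coins from earlier rounds, and the net indices of round $i$.

For every $j$ we have $\vartheta_i+G_iz_j=x+G_i^\perp z_j$. The entire data set is thus $\mathcal F$-measurable. So are all earlier rounds, since the adversary has not yet used block $i$. In particular, $u_{i-1}$ is $\mathcal F$-measurable. We do not need it to be independent of $G_i$.

Given $Z$, the vector $\xi$ has law $\mathcal N(0,I_B/|z^*|^2)$ and is independent of $G_i^\perp$ and $\vartheta_i$. Hence, given $\mathcal F$, it has law $\mathcal N(\bar\xi,I_B/\kappa)$, where
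$$\kappa=|z^*|^2+s^{-2},\qquad \kappa(\xi-\bar\xi)=G_iz^*-\vartheta_i/s^2 .$$
Moreover, $a=G_i^\perp u_{i-1}+\langle u_{i-1},z^*\rangle\xi$. Given $\mathcal F$, the queries and answers of round $i$ are functions of $V$ alone. Therefore
$$\varepsilon=\big(\hat y(V)-\Pi_Vx\big)+\Pi_V\xi .$$

Lemma 11 now applies conditionally on $\mathcal F$. Taking expectations, and using (2) and $\mathbb E|\vartheta_i|\le s\sqrt B$, we obtain
$$\mathbb E\langle u_i-u_{i-1},z^*\rangle=\mathbb E\langle Q\phi(\varepsilon),G_iz^*\rangle\ge\frac{m-2}{258\alpha}-m\sqrt{\frac{2n/r+s^{-2}}{B-2}}-\frac{\sqrt B}s .$$
Sum over $i$, compare with (3), and let $s\to\infty$ in the resulting numerical inequality. Since $m,B\ge3$,
$$\frac1\alpha\le C\sqrt{\frac n{rB}}+C\sqrt{\frac n{Nm^2}} .$$
Equivalently, $\alpha^2\ge c\,(r/n)\min\{B,\ Nm^2/r\}$. The theorem follows because $\sigma^2=144r$ and $r\le C\max\{n,w^2\}$. ∎

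### A.4 Proof of Theorem 4

If $k\le k_*$, put $M=1$ and $N_*=k$. Otherwise put $M=\min\{\log(ek/k_*),D\}$ and $N_*=(D/M)^{1/(1-\gamma)}$. In both cases $M,N_*\ge1$, and
$$\Psi=MN_*^\gamma,\qquad \bar n:=\min\{k^{1-\gamma},D\}=MN_*^{1-\gamma},\qquad N_*e^{M-1}\le k.\tag{4}$$

**Upper bound.** By (B), every coordinate has variance at most $\sigma^2$. Hence $D(\mathcal T)\le qD$ if $p>1$, and $D(\mathcal T)\le CD$ if $p=1$. Proposition 1 covers $p=1$, where $\Psi=\min\{\sqrt k,D\}$. It also covers the third regime of $\Psi$.

In the first two regimes, $k\le N_*M^2e^{M-1}\le N_*e^{2M}$. Apply Theorem 2 with $K=2$, $N=N_*$ and $m=2qM$. In the first regime $k\le N$, and in the second $KD(\mathcal T)\le2qD=mN^{1-\gamma}$. The condition on $n$ holds because $N_*\le\Psi^{1/\gamma}$.

**Lower bound.** Fix a small $\delta=\delta(p)>0$. Since $F_k\ge\sigma^2/n$, we may assume that $\Psi$ exceeds a large constant depending on $p$ and $\delta$. Put
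$$N=\lceil\delta N_*\rceil,\qquad m=\max\{3,\lfloor\delta M\rfloor\},\qquad B=\lfloor\delta\Psi\rfloor .$$
Then $3\le m\le B$. We check the number of queries. If $\delta M\ge3$, then $125^mN\le2N_*e^{5\delta M}\le k$ by (4). Otherwise $N_*^\gamma\ge\delta\Psi/3$ is large, so $125^mN\le2\cdot125^3\delta N_*\le k$.

Suppose $p>1$. Figiel, Lindenstrauss and Milman (1977) give a linear map $U_0:\mathbb R^B\to\mathbb R^{d_0}$ with $d_0\le C_qB^{q/2}$ and $|x|\le\|U_0x\|_q\le2|x|$. Let $U$ be the direct sum of $N$ copies of $U_0$. Since $\Psi N_*^{2/q}=\bar n\le d^{2/q}$,
$$Nd_0\le2C_q(\delta\bar n)^{q/2}\le d .$$
Thus $U$ fits in $\mathbb R^d$, and it satisfies (R) because $q\ge2$. Also,
$$w^2\le4\big(N\,\mathbb E|g_1|^q\big)^{2/q}\le C_qBN^{2/q}\le C_q\bar n .$$

Suppose $p=1$. Let the rows of $U_0$ be twice the points of a $1/2$-net of the unit sphere of $\mathbb R^B$, and again take the direct sum. Now $N_*\le\Psi^2$, so the number of coordinates is at most $N5^B\le2\Psi^2e^{2\delta\Psi}\le e^{\Psi-1}\le d$. Condition (R) holds, and $w^2\le C(B+\log N)\le C\bar n$.

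In both cases, for $n\le\bar n$, Theorem 3 and (4) give
$$F_k\ge c_p\min\Big\{\Psi,\ \frac{N_*M^2}{\bar n}\Big\}\frac{\sigma^2}n=c_p\Psi\,\frac{\sigma^2}n .$$
The bounds on $n_k(\mathcal T)$ follow, because $\Psi\le\bar n$ and $\log^2(2\Psi)\le C\Psi$. ∎

### A.5 Proof of Theorem 5

By Maurey and Pisier (1976), $Y$ contains a subspace $2$-isomorphic to $\ell_{q_Y}^d$ for every $d$. If $q_Y>2$, the lower bound follows from the risk bound of Theorem 4 with $d$ large, together with the comparison of norms in Section 2.2. If $q_Y=2$, it is trivial.

If $q_Y=\infty$, Proposition 1 gives the upper bound. Otherwise, let $Y$ be UMD and fix a finite $q>q_Y$. A UMD space of cotype $q$ has martingale cotype $q$ (Hytönen et al., 2016, Chapter 4). By Pisier (1975), it then has an equivalent norm that is uniformly convex of power type $q$. By the duality between uniform convexity and smoothness, the duals of all its finite-dimensional subspaces satisfy (S) with one constant $K$. Theorem 2 gives $n_k(Y)\le C_{Y,q}k^{1/2-1/q}$. Let $q$ decrease to $q_Y$. ∎

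### A.6 Proofs of Corollary 6 and Example 7

**Corollary 6.** Here $D(\mathcal T)=d$. Choose $p$ so that $\theta=\epsilon$. The upper bound argument of A.4 applies with $D=d$, and $\Psi\le d^\epsilon H^{1-\epsilon}$.

For the lower bound, take $\Sigma=\sigma^2I$ and $m=\min\{d,\lfloor\log_{125}k\rfloor\}$. If $m<3$, use $F_k\ge\sigma^2/n$. Otherwise apply Lemma 10 to the first $m$ coordinates. The queries do not depend on $\mu$, so $\hat y$ is an ordinary randomized estimator. Under the prior $\mu\sim\mathcal N(0,\sigma^2I/n)$, the posterior covariance is $\sigma^2I/(2n)$. Anderson's inequality gives
$$\frac34\le\mathbb P\Big(\frac{\sigma^2\chi_m^2}{2n}\le(128\alpha)^2\Big).$$
Hence $\alpha^2\ge cm\sigma^2/n$. ∎

**Example 7.** Here $\|x\|_*$ is the Euclidean norm of the $s$ coordinates of $x$ that are largest in absolute value. Thus $D(\mathcal T)\le Cs\log(ed)$ and $|t|\le\|t\|\le\sqrt{d/s}\,|t|$. Proposition 1 gives the terms $\sqrt k$ and $s$ in the upper bound. Theorem 2, with $\gamma\le\epsilon$ and the renorming in Appendix B, gives the term $\sqrt{d/s}$.

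For the lower bound, we may assume that $\Gamma$ is large. Take $B=\lfloor c\Gamma\rfloor$, $N=B^2$ and $m=3$, so that $125^3N\le k$. Let $U$ repeat each of its $NB$ input coordinates $\lfloor s/B\rfloor$ times, with weight $\lfloor s/B\rfloor^{-1/2}$. This map uses at most $Ns\le d$ coordinates and satisfies (R). Moreover, $w^2\le2B\,\mathbb E\|g\|_\infty^2\le CB\log B$. Theorem 3 gives $F_k>\sigma^2$ whenever $n\le cB/\log B$. ∎

## Appendix B. Elementary properties of the tests and norms

**Tests and noise.** The function $P_a$ is $C^1$ on $\mathbb R$, since its derivative vanishes at $0$ and $1$. For $x\in(0,1)$ put $u=\pi x^a/2$, which is convex in $x$. The functions $\log\cos u$ and $\log(\sin u/u)$ are concave and decreasing on $(0,\pi/2)$. Also, $\log u$ is concave in $x$. Hence $P_a$ and $1-P_a$ are log-concave.

For $x\in(0,1)$, the score of a test has variance
$$\frac{P_a'(x)^2}{P_a(x)(1-P_a(x))}=\pi^2a^2x^{2a-2}\le\pi^2a^2P_a(x)^{1-1/a},$$
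because $P_a(x)\ge x^{2a}$. For other $x$, the score is zero almost surely.

The density $\cos^2(\pi z/2)\mathbf 1_{|z|\le1}$ is $C^1$ and log-concave. Its Fisher information is $\int_{-1}^1\pi^2\sin^2(\pi z/2)\,dz=\pi^2$.

**Condition (S).** For the Euclidean norm and $1<p<2$, concavity and the parallelogram law give
$$|v+t|^p+|v-t|^p\le2(|v|^2+|t|^2)^{p/2}\le2|v|^p+2|t|^p.\tag{5}$$
Summing the one-dimensional case of (5) over coordinates gives (S) for $\ell_p$.

Finally, suppose that $|t|\le\|t\|\le\kappa|t|$ for all $t$. Define
$$\|t\|'=\min_{t=t'+t''}\big(\|t'\|^p+\kappa^p|t''|^p\big)^{1/p}.$$
This is a norm with $\|t\|/2\le\|t\|'\le\|t\|$. Take an optimal decomposition of $v$, add $\pm t$ to its second part, and apply (5). Since $|t|\le2\|t\|'$, the norm $\|\cdot\|'$ satisfies (S) with $K=4\kappa$.
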